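# Error rates for a randomly stopped FIEM from a single Taylor inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fort, Gach and Moulines bounded two weighted sums of errors along a path of the Fast Incremental EM algorithm (FIEM) by the expected decrease of the objective. We give a short, self-contained proof of their theorem, with the same coefficients and for arbitrary deterministic positive step sizes. The model is a curved exponential family satisfying their Lipschitz and positivity conditions, and the iterates stay in a convex set. We add to the objective the quadratic penalty that Reddi et al. used for SAGA, and apply Taylor's inequality once, to the sum. The coefficients of the theorem are read off from the slope and the curvature of this function, so the variance accumulated along the path never has to be estimated.

**Keywords:** incremental EM, stochastic approximation, variance reduction, finite-sum optimization.

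## 1 Introduction

The EM algorithm (Dempster et al., 1977) visits all $n$ examples of a data set at each iteration. FIEM, proposed by Karimi et al. (2019), visits only two. It controls the resulting noise with a table of past computations, in the manner of SAGA (Defazio et al., 2014). Since the objective is not convex, accuracy is measured at a random iteration, as in Ghadimi and Lan (2013).

Karimi et al. (2019) obtained an error of order $n^{2/3}/K_{\max}$ within $K_{\max}$ iterations, for one constant step size. Fort et al. (2020, Theorem 4) proved an inequality valid for all step sizes, and derived from it several rates and stopping rules. Their proof has two stages. A descent inequality for the objective is first summed over the iterations, using their Lemmas 3 and 11. This leaves the accumulated variance of the updates, which their Lemma 12 and Proposition 13 then bound in terms of the errors along the whole path.

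The goal of this note is to remove the second stage. The closest earlier argument is that of Reddi et al. (2016, Lemma 1) for SAGA. From it we borrow the penalty on the distances to the stored points, the backward recursion for its weight, and the use of Young's inequality. Reddi et al. derive one inequality for the objective and another for the distances, and then combine them. Li and Richtárik (2020) also treat the distances by a separate recursion. Both works concern gradient methods, and neither bound contains the second error sum of Fort et al. The short analysis of SAGA by Zhu et al. (2026) addresses a different question, namely high-probability bounds for step sizes of order at most $1/n$.

Our observation is that, once the table has been refreshed, an iteration of FIEM is an ordinary stochastic approximation step on one fixed smooth function, the penalized objective. The coefficient $\delta_k$ of Fort et al. is exactly the second-order coefficient in Taylor's inequality for that function. The proof thus reduces to one computation on one iteration. We also derive the gradient of the objective from a two-point inequality, with no differentiation under the integral sign and no first-order condition for the M step.

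Section 2 describes the model and the algorithm. Section 3 states the theorem, and the proofs are in Section 3.3.

**Notations.** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. A dot denotes a gradient or a Jacobian matrix, taken relative to the domain of the function. Empty sums equal $0$ and empty products equal $1$. By *Taylor's inequality* we mean that a function $\Phi$ with an $M$-Lipschitz gradient on a convex set satisfies

$$\Phi(t)\le \Phi(s)+\langle\dot\Phi(s),t-s\rangle+\frac M2\|t-s\|^2, \tag{1}$$

as is seen by integrating the gradient along $[s,t]$.

## 2 FIEM in the expectation space

### 2.1 The optimization problem

The function to be minimized over $\Theta\subseteq\mathbb R^d$ is

$$F(\theta)\stackrel{\text{def}}{=}\frac1n\sum_{i=1}^n\mathcal L_i(\theta)+\mathsf R(\theta),\qquad 
\mathcal L_i(\theta)\stackrel{\text{def}}{=}-\log\int_{\mathsf Z} w_i(z)\,e^{\langle s_i(z),\phi(\theta)\rangle-\psi_i(\theta)}\,\mu(dz),$$

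where $\phi:\Theta\to\mathbb R^q$ and $\psi_i,\mathsf R:\Theta\to\mathbb R$. Set $\bar\psi\stackrel{\text{def}}{=}n^{-1}\sum_i\psi_i$.

**H1.** *The measure $\mu$ is $\sigma$-finite, the functions $w_i:\mathsf Z\to\mathbb R_+$ and $s_i:\mathsf Z\to\mathbb R^q$ are measurable, and each $\mathcal L_i$ is finite on $\Theta$.*

Normalizing the integrand in $\mathcal L_i(\theta)$ gives a probability measure $\pi_{i,\theta}$ on $\mathsf Z$.

**H2.** *For all $i$ and $\theta$, the function $s_i$ is $\pi_{i,\theta}$-integrable. Its mean is denoted by $\bar s_i(\theta)$.*

**H3.** *$\mathcal S\subseteq\mathbb R^q$ is convex and, for each $s\in\mathcal S$, the point $\mathsf T(s)$ minimizes $\bar\psi+\mathsf R-\langle s,\phi\rangle$ over $\Theta$.*

These conditions follow A1–A3 of Fort et al. (2021), where $\mathcal S=\mathbb R^q$. We keep the functions $\psi_i$ and the subset $\mathcal S$ of Fort et al. (2020). Convexity of $\mathcal S$ serves only to justify Taylor's inequality between consecutive iterates, which is also the starting point of their proof. Section 3.3.4 shows that it cannot simply be omitted.

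With $\bar s\stackrel{\text{def}}{=}n^{-1}\sum_i\bar s_i$, define on $\mathcal S$

$$f_i\stackrel{\text{def}}{=}\bar s_i\circ\mathsf T,\qquad f\stackrel{\text{def}}{=}\bar s\circ\mathsf T,\qquad h(s)\stackrel{\text{def}}{=}f(s)-s,\qquad V\stackrel{\text{def}}{=}F\circ\mathsf T .$$

The fixed points of EM in the expectation space are the roots of $h$.

### 2.2 The algorithm

Let $I_1,J_1,I_2,J_2,\dots$ be independent and uniform on $\{1,\dots,n\}$. Given $\widehat S^0\in\mathcal S$, initialize the table by $\mathsf S_{0,i}=f_i(\widehat S^0)$. Iteration $k+1$ first refreshes one entry,

$$\mathsf S_{k+1,i}=\begin{cases}f_i(\widehat S^k)&\text{if } i=I_{k+1},\\ \mathsf S_{k,i}&\text{otherwise,}\end{cases}$$

and then moves to $\widehat S^{k+1}=\widehat S^k+\gamma_{k+1}H_{k+1}$, where

$$H_{k+1}\stackrel{\text{def}}{=}f_{J_{k+1}}(\widehat S^k)-\widehat S^k+\frac1n\sum_{i=1}^n\mathsf S_{k+1,i}-\mathsf S_{k+1,J_{k+1}} .$$

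This is the case $\lambda_{k+1}=1$ considered in Theorem 4 of Fort et al. (2020). The error of the table is

$$e_k\stackrel{\text{def}}{=}\bar s\circ\mathsf T(\widehat S^k)-\frac1n\sum_{i=1}^n\mathsf S_{k+1,i}.$$

We take $\widehat S^0$ deterministic, so every random variable below takes finitely many values. For a random starting point independent of the indices, the results follow by conditioning, provided the expectations in their statements are finite.

## 3 Error rates under random stopping

### 3.1 The general inequality

**H4.**
1. *The map $g\stackrel{\text{def}}{=}\phi\circ\mathsf T$ is differentiable on $\mathcal S$. For some $v_{\min}>0$, its Jacobian $B$ satisfies $\langle u,B(s)u\rangle\ge v_{\min}\|u\|^2$ for all $s\in\mathcal S$ and $u\in\mathbb R^q$.*
2. *Each $f_i$ is $L_i$-Lipschitz on $\mathcal S$.*
3. *The map $B^Th$ is $L_{\dot V}$-Lipschitz on $\mathcal S$.*

Assumption H4 of Fort et al. (2020) implies this one. We do not use the symmetry of $B$, the upper bound on its spectrum, or the smoothness of $\phi,\psi_i,\mathsf R,\mathsf T$ individually.

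**Lemma 1.** *Under H1–H4, $V$ is differentiable on $\mathcal S$ and $\dot V=-B^Th$. In particular, $\dot V$ is $L_{\dot V}$-Lipschitz and $\langle\dot V,h\rangle\le-v_{\min}\|h\|^2$.*

This formula goes back to Delyon et al. (1999, Lemma 2); see also Fort et al. (2021, Proposition 1). A direct proof is given in Section 3.3.1.

**Theorem 2** (Fort et al., 2020, Theorem 4)**.** *Assume H1–H4 and set $L^2\stackrel{\text{def}}{=}n^{-1}\sum_iL_i^2$. Let $K_{\max}\ge1$, let the step sizes $\gamma_k$ be deterministic and positive, and suppose that $\widehat S^k\in\mathcal S$ for $k\le K_{\max}$. Then, for all positive $\beta_1,\dots,\beta_{K_{\max}-1}$,*

$$\sum_{k=0}^{K_{\max}-1}\alpha_k\,\mathbb E\big[\|h(\widehat S^k)\|^2\big]+\sum_{k=0}^{K_{\max}-1}\delta_k\,\mathbb E\big[\|e_k\|^2\big]\le\mathbb E\big[V(\widehat S^0)\big]-\mathbb E\big[V(\widehat S^{K_{\max}})\big], \tag{2}$$

*where*

$$\alpha_k\stackrel{\text{def}}{=}\gamma_{k+1}v_{\min}-\frac{L_{\dot V}}2\gamma_{k+1}^2\big(1+L^2\Lambda_k\big),\qquad
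\delta_k\stackrel{\text{def}}{=}\frac{L_{\dot V}}2\gamma_{k+1}^2\Big(1+\frac{L^2\Lambda_k}{1+\beta_{k+1}^{-1}}\Big),$$

$$\Lambda_k\stackrel{\text{def}}{=}\Big(1+\frac1{\beta_{k+1}}\Big)\sum_{j=k+1}^{K_{\max}-1}\gamma_{j+1}^2\prod_{\ell=k+2}^{j}\Big(1-\frac1n+\beta_\ell+\gamma_\ell^2L^2\Big).$$

Since $\Lambda_{K_{\max}-1}=0$, the value of $\beta_{K_{\max}}$ is irrelevant, and we set it to $1$. No sign condition is imposed on $\alpha_k$.

The proof, in Section 3.3.2, replaces $V$ by a penalized function which takes the same value as $V$ at both ends of the path. Taylor's inequality for this function produces $\alpha_k$, $\delta_k$ and a multiple of the penalty. The refresh of the table shrinks the penalty enough for the resulting inequalities to telescope.

### 3.2 Uniform stopping with a constant step size

If the $\alpha_k$ are non-negative and not all zero, then (2) bounds $\mathbb E[\|h(\widehat S^K)\|^2]$ for an independent time $K$ with $\mathbb P(K=k)\propto\alpha_k$. The simplest case is the following.

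**Corollary 3.** *In the setting of Theorem 2, let $\gamma_k=\gamma$ for all $k$, with*

$$4n\gamma^2L^2\le1,\qquad 2\gamma L_{\dot V}\le v_{\min},\qquad 20\,n^2\gamma^3L^2L_{\dot V}\le v_{\min}.$$

*If $K$ is uniform on $\{0,\dots,K_{\max}-1\}$ and independent of the indices, then*

$$\mathbb E\big[\|h(\widehat S^K)\|^2\big]+\frac{\gamma L_{\dot V}}{v_{\min}}\,\mathbb E\big[\|e_K\|^2\big]\le\frac{2}{\gamma\,v_{\min}K_{\max}}\,\mathbb E\big[V(\widehat S^0)-V(\widehat S^{K_{\max}})\big].$$

For fixed positive $v_{\min},L,L_{\dot V}$, the largest admissible $\gamma$ is of order $n^{-2/3}$. This recovers the rate $n^{2/3}/K_{\max}$ of Karimi et al. (2019, Theorem 2) and Fort et al. (2020, Proposition 5). We have not optimized the constants.

### 3.3 Proofs

#### 3.3.1 Proof of Lemma 1

Let $s,t\in\mathcal S$ and $\Delta=g(t)-g(s)$. By the definition of $F$,

$$V(t)-V(s)=\Big[(\bar\psi+\mathsf R)(\mathsf T(t))-(\bar\psi+\mathsf R)(\mathsf T(s))\Big]-\frac1n\sum_{i=1}^n\log\int e^{\langle s_i(z),\Delta\rangle}\,\pi_{i,\mathsf T(s)}(dz).$$

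The bracket is at most $\langle t,\Delta\rangle$, by the minimality of $\mathsf T(t)$. The $i$-th logarithm is at least $\langle f_i(s),\Delta\rangle$ by Jensen's inequality, as in the classical proof that EM is monotone. This gives the upper bound below, and exchanging $s$ and $t$ gives the lower bound:

$$\langle s-f(t),\Delta\rangle\le V(t)-V(s)\le\langle t-f(s),\Delta\rangle .$$

We conclude by the usual envelope argument. As $t\to s$, both $s-f(t)$ and $t-f(s)$ tend to $-h(s)$, while $\Delta=B(s)(t-s)+o(\|t-s\|)$. Both bounds are therefore $-\langle B(s)^Th(s),t-s\rangle+o(\|t-s\|)$, so $\dot V=-B^Th$. The other two claims follow from H4. ∎

#### 3.3.2 Proof of Theorem 2

**The penalized objective.** Let $X_{k,i}$ be the iterate at which the entry $\mathsf S_{k,i}$ was computed. Thus $X_{0,i}=\widehat S^0$, iteration $k+1$ resets the point of index $I_{k+1}$ to $\widehat S^k$ and keeps the others, and $\mathsf S_{k,i}=f_i(X_{k,i})$. Set

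$$P_k(x)\stackrel{\text{def}}{=}\frac1n\sum_{i=1}^nL_i^2\|x-X_{k,i}\|^2,\qquad U_k\stackrel{\text{def}}{=}V+\frac{L_{\dot V}}2\,c_kP_k,$$

where

$$c_{K_{\max}}\stackrel{\text{def}}{=}0,\qquad c_k\stackrel{\text{def}}{=}\gamma_{k+1}^2+\Big(1-\frac1n+\beta_{k+1}+\gamma_{k+1}^2L^2\Big)c_{k+1}. \tag{3}$$

Fix $k<K_{\max}$, and write $s,\gamma,\beta,c,p$ for $\widehat S^k,\gamma_{k+1},\beta_{k+1},c_{k+1},P_{k+1}(\widehat S^k)$. By (3), the sum in the definition of $\Lambda_k$ equals $c$. Hence

$$\delta_k=\frac{L_{\dot V}}2\gamma^2(1+cL^2),\qquad \alpha_k=\gamma v_{\min}-\delta_k-\frac{L_{\dot V}}2\,\frac{c\,\gamma^2L^2}{\beta}. \tag{4}$$

The Hessian of $P_{k+1}$ is $2L^2$ times the identity. By Lemma 1, $\dot U_{k+1}$ is therefore Lipschitz with constant $L_{\dot V}(1+cL^2)=2\delta_k/\gamma^2$.

**Averaging over $J_{k+1}$.** Let $\mathbb E'$ be the expectation given all the indices drawn before $J_{k+1}$. These determine $s$, $p$, $e_k$ and the function $U_{k+1}$. The vectors $D_i=f_i(s)-f_i(X_{k+1,i})$ have average $e_k$, and $n^{-1}\sum_i\|D_i\|^2\le p$ by H4. Since $H_{k+1}=h(s)+D_{J_{k+1}}-e_k$,

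$$\mathbb E'[H_{k+1}]=h(s),\qquad \mathbb E'\big[\|H_{k+1}\|^2\big]\le\|h(s)\|^2+p-\|e_k\|^2 .$$

Apply (1) to $U_{k+1}$. Bound its slope by Lemma 1 and by Young's inequality $2\langle s-X_{k+1,i},\gamma h(s)\rangle\le\beta\|s-X_{k+1,i}\|^2+\beta^{-1}\gamma^2\|h(s)\|^2$. Collecting terms with (4),

$$\begin{aligned}
\mathbb E'\big[U_{k+1}(\widehat S^{k+1})\big]
&\le U_{k+1}(s)+\gamma\langle\dot U_{k+1}(s),h(s)\rangle+\delta_k\,\mathbb E'\big[\|H_{k+1}\|^2\big]\\
&\le V(s)-\gamma v_{\min}\|h(s)\|^2+\frac{L_{\dot V}}2c\Big((1+\beta)p+\frac{\gamma^2L^2}\beta\|h(s)\|^2\Big)\\
&\qquad+\delta_k\big(\|h(s)\|^2+p-\|e_k\|^2\big)\\
&=V(s)-\alpha_k\|h(s)\|^2-\delta_k\|e_k\|^2+\frac{L_{\dot V}}2\big[\gamma^2+(1+\beta+\gamma^2L^2)c\big]\,p .
\end{aligned}$$

**Averaging over $I_{k+1}$.** The sum $p$ is obtained from $P_k(\widehat S^k)$ by deleting one of its $n$ terms, chosen uniformly and independently of the past. Hence $\mathbb E[p]=(1-1/n)\,\mathbb E[P_k(\widehat S^k)]$. By (3), the last bracket multiplied by $1-1/n$ is at most $c_k$. Taking expectations gives

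$$\alpha_k\,\mathbb E\big[\|h(\widehat S^k)\|^2\big]+\delta_k\,\mathbb E\big[\|e_k\|^2\big]\le\mathbb E\big[U_k(\widehat S^k)\big]-\mathbb E\big[U_{k+1}(\widehat S^{k+1})\big].$$

Summing over $k$ yields (2), because $P_0(\widehat S^0)=0$ and $c_{K_{\max}}=0$. ∎

#### 3.3.3 Proof of Corollary 3

Take $\beta_\ell=1/(4n)$ for $\ell<K_{\max}$. Each factor of the products in $\Lambda_k$ is at most $1-1/(2n)$, so $\Lambda_k\le(1+4n)\,2n\gamma^2\le10n^2\gamma^2$. Consequently

$$\alpha_k\ge\gamma\Big(v_{\min}-\frac{\gamma L_{\dot V}}2-5n^2\gamma^3L^2L_{\dot V}\Big)\ge\frac{\gamma v_{\min}}2,\qquad \delta_k\ge\frac{\gamma^2L_{\dot V}}2 .$$

Divide (2) by $\gamma v_{\min}K_{\max}/2$. ∎

#### 3.3.4 On the convexity of $\mathcal S$

The penalty is exactly quadratic on $\mathbb R^q$. The proof of Theorem 2 therefore applies to any set $\mathcal S$ on which $V$ satisfies (1), with $M=L_{\dot V}$, between consecutive iterates.

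Some such condition is needed. Take $n=1$, $\Theta=\mathbb R$, the counting measure on $\mathsf Z=\mathbb Z$, and

$$w_1(z)=e^{-z^2/2},\qquad s_1(z)=z,\qquad \phi(\theta)=\theta,\qquad \psi_1(\theta)=\theta^2/2,\qquad \mathsf R=0 .$$

Then $\mathsf T(s)=s$ and $v_{\min}=1$. The function $V(s)=-\log\sum_ze^{-(s-z)^2/2}$ is smooth, $1$-periodic and non-constant, and $h=-\dot V$. Start at a maximizer $s_0$ of $h$, with $K_{\max}=1$ and $\gamma_1=1/h(s_0)$. Then $\widehat S^1=s_0+1$, so the right-hand side of (2) is zero.

Let $\mathcal S$ be the $\varepsilon$-neighborhood of $\{s_0,s_0+1\}$. At these two points $h$ has the same value and a zero derivative, so its Lipschitz constant $L_{\dot V}$ on $\mathcal S$ tends to $0$ with $\varepsilon$. The left-hand side of (2) then tends to $h(s_0)>0$, and (2) fails for small $\varepsilon$.
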